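\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the maximum principle for forward-backward
stochastic Volterra integral equations with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short, self-contained proof of the
variational inequality and the maximum principle of Wei and Xiao, under
their hypotheses and with the pointwise form corrected. The system is
treated as one contraction, whose derivative gives the variational equation
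and, by transposition, the adjoint equation. If the values of the terminal
control are unrestricted, a deterministic translation removes the state
constraint and yields an explicit nonzero multiplier, without Ekeland's
principle. For general convex control regions one penalty suffices. The
multiplier may then vanish, and an example shows that this cannot be avoided.

\section{Introduction}

Volterra equations describe systems with memory. The control of a forward
stochastic Volterra integral equation leads to an adjoint equation of
backward Volterra type (a BSVIE). Yong \cite{Y06,Y07,Y08} developed the
theory of these equations, including M-solutions, two duality principles and
applications to dynamic risk measures. Maximum principles for
forward-backward systems without state constraints are due to Wang, Shi
\cite{WS} and Shi, Wang, Yong \cite{SWY}.

Wei, Xiao \cite{WX} added state constraints. They considered the system
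\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=f(t)+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB_s,\\
Y(t)&=\psi(t)+\int_t^T g(t,s,X(s),Y(s),Z(s,t),u(s))ds-\int_t^T Z(t,s)dB_s.
\end{aligned}\right.
\end{equation}
As in the terminal perturbation method \cite{EPQ,JZ}, both $\psi$ and $u$ are
controls. They take values in convex sets $\bar K,K\subset\R^N$. Subject to
$EY(t)=\rho(t)$, one maximizes
\begin{equation}\label{cost}
\begin{aligned}
J(\psi,u)=E\Big[&\int_0^Tq(\psi(t))dt+h(X(T))+\int_0^Tk(Y(t))dt
+\int_0^T\!\!\int_0^t l_1(t,s,X(s),u(s))dsdt\\
&+\int_0^T\!\!\int_t^T l_2(t,s,X(s),Y(s),Z(s,t),u(s))dsdt\Big].
\end{aligned}
\end{equation}
Their main result is a variational inequality \cite[Theorem 8]{WX} together
with its dual form, the maximum principle \cite[Theorems 9, 10]{WX}. (All
references are to the arXiv version.) We know of no other proof. Theirs uses
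Yong's well-posedness theorem, convergence estimates for each equation, a
penalty with thirty-two sign cases, and both duality principles.

The proof given here makes three simplifications.

(i) System \eqref{state} is one contraction in a Hilbert space. A single
estimate gives well-posedness, differentiability, every passage to the limit
and solvability of the adjoint equation. No theorem on BSVIEs is quoted.

(ii) Adding a deterministic function to $Y$ does not change $Z(s,t)$ for
$t<s$. When $\bar K=\R^N$, this turns any control into a feasible one by an
explicit formula, and the multiplier can be read off.

(iii) For general $\bar K$ we penalize $J$ as a whole. There are no sign
cases, and its five terms get the same multiplier.

Two points in the statements of \cite{WX} need care. First, the printed
nontriviality condition can always be met by two multipliers that cancel.
The natural stronger condition is false in general (Example \ref{ex1}), so we
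do not claim it. We prove it when $\bar K=\R^N$, and under an interiority
condition when $\bar K$ is compact, $K$ is closed and $g$ is free of $Z$
(Example \ref{ex2}). Second, the pointwise inequality needs a conditional
expectation (Example \ref{ex3}). Remarks \ref{rem1} and \ref{rem2} compare
the statements precisely.

The tools are known. The weighted norm is that of \cite{WS2,SWY}.
Differentiation by slopes is Carath\'eodory's idea, applied to fixed points
in \cite{ABD}. Our transposition is the operator form of Yong's duality; see
also \cite{H}. The single penalty is standard, and so is the danger that its
multipliers tend weakly to zero \cite{LY,LLZZ}. What we add is their
combination, the translation in (ii), and the examples.

Section 2 contains the preliminaries. Section 3 proves the variational
inequality and the maximum principle. Section 4 gives three examples, on
which the proofs do not depend.

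\section{Preliminaries}

\subsection{Notations}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural
filtration $\mathbb F=\{\mathcal F_t\}$, and let $E_t=E[\,\cdot\,|\mathcal F_t]$.
We write $L^2_{\mathcal F_T}$, $L^2_{\mathbb F}$ and $L^2(0,T)$ for the
square-integrable $\R^N$-valued processes on $[0,T]$ that are, respectively,
$\mathcal B([0,T])\otimes\mathcal F_T$-measurable, progressive and
deterministic. The constant $C$ may change from line to line.

For a square-integrable $\mathcal F_T$-measurable $\xi$, define $D_t\xi$ by
the martingale representation $\xi=E\xi+\int_0^TD_t\xi\,dB_t$. For every
square-integrable process $\gamma$, adapted or not, It\^o's isometry gives
\begin{equation}\label{ito}
E\int_0^T|D_t\xi|^2dt\le E|\xi|^2,\qquad
E\int_0^T\ip{\gamma(t)}{D_t\xi}dt
=E\Big\langle\int_0^TE_t\gamma(t)dB_t,\xi\Big\rangle .
\end{equation}

\subsection{Backward stochastic Volterra integral equations}

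A square-integrable adapted solution $(Y,Z)$ of the second equation in
\eqref{state} is an \emph{M-solution} \cite{Y08} if
$Y(t)=EY(t)+\int_0^tZ(t,s)dB_s$, that is, if $Z(s,t)=D_tY(s)$ for $t<s$.
Conditioning on $\mathcal F_t$ then gives
\begin{equation}\label{cond}
Y(t)=E_t\Big[\psi(t)+\int_t^Tg(t,s,X(s),Y(s),D_tY(s),u(s))ds\Big].
\end{equation}
Conversely, if $Y\in L^2_{\mathbb F}$ solves \eqref{cond}, we obtain an
M-solution by letting $Z(t,s)$ be $D_s$ of the bracket. So $Z$ can be dropped
from the unknowns.

\subsection{Slopes}

\begin{definition}
A map $F$ from a subset of a Hilbert space into a Hilbert space is
\emph{regular} if there are bounded linear operators $F[z,z']$, its
\emph{slopes}, such that
\[
F(z')-F(z)=F[z,z'](z'-z)
\]
and $(z,z',w)\mapsto F[z,z']w$ is continuous. Having chosen slopes, we put
$F'(z)=F[z,z]$.
\end{definition}

The following facts are immediate. A regular map is continuous. If
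$(z_\theta-z)/\theta\to w$ as $\theta\downarrow0$, then
$(F(z_\theta)-F(z))/\theta\to F'(z)w$. Continuous affine maps are regular. So
are sums, pairs and compositions of regular maps, and the chain rule holds.

\begin{lemma}\label{sub}
Let $\omega$ range over a finite measure space and $z$ over a
finite-dimensional convex set $Q\ni z_0$. Let $\phi(\omega,z)$ be measurable
in $\omega$ and $C^1$ in $z$. For $Q$-valued $z(\cdot)\in L^2$ put
$F(z)=\phi(\cdot,z(\cdot))-\phi(\cdot,z_0)$. If $\phi_z$ is bounded, then $F$
is regular into $L^2$. If $|\phi_z|\le C(1+|z|)$, then $z\mapsto\int F(z)$ is
regular.
\end{lemma}

\begin{proof}
Take $F[z,z']w=\int_0^1\phi_z(\cdot,z+\theta(z'-z))w\,d\theta$. If a sequence
of triples $(z,z',w)$ converges in $L^2$, every subsequence has a further one
that converges a.e.\ under a common $L^2$ majorant. By dominated convergence,
$F[z,z']w$ is continuous into $L^2$ in the first case and into $L^1$ in the
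second.
\end{proof}

\section{Stochastic optimization problem}

\subsection{Formulation}

Let $K,\bar K\subset\R^N$ be nonempty and convex, and let
\[
\U=\{v=(\psi,u)\in L^2_{\mathcal F_T}\times L^2_{\mathbb F}:\
\psi(t)\in\bar K,\ u(t)\in K\ \text{a.e., a.s.}\}.
\]
Let $f\in L^2_{\mathbb F}$. The coefficients $b,\sigma,g$ may be random, and
$\zeta$ denotes the argument occupied by $Z(s,t)$. We assume:
\begin{description}
\item[$(\mathbf A_1)$] The functions $b,\sigma,g,l_1,l_2,q,h,k$ are
continuous, and $C^1$ in the state and control variables.
\item[$(\mathbf A_2)$] These derivatives are bounded for $b,\sigma,g,h$.
\item[$(\mathbf A_3)$] They grow at most linearly for $l_1,l_2,q,k$,
uniformly in $(t,s)$.
\item[$(\mathbf A_4)$] The coefficients $b,\sigma,g$ are jointly measurable
and progressive in $s$. When $X,Y,Z,\psi$ vanish and $u$ is some constant
$u_0\in K$, the terms of \eqref{state} are square-integrable processes, those
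of the first line are also square-integrable at $t=T$, and $l_1,l_2$ are
integrable.
\end{description}
These are the hypotheses of \cite{WX}. There $(\mathbf A_4)$ is written out
only for $g$; the rest is used tacitly to define the state and the cost.

Given $\rho\in L^2(0,T)$, put $G(v)=EY^v(\cdot)-\rho\in L^2(0,T)$. The
problem is
\begin{equation}\label{prob}
\text{maximize }J(v)\quad\text{subject to}\quad v\in\U,\ G(v)=0.
\end{equation}
The further constraint $\int_0^TEY(t)dt=a$ in \cite{WX} is redundant, since
$a=\int_0^T\rho(t)dt$ is assumed there.

Fix an optimal control $v^*=(\psi^*,u^*)$ with state $(X^*,Y^*,Z^*)$.
Derivatives of the coefficients are evaluated along it. For example,
$g_y(t,s)=g_y(t,s,X^*(s),Y^*(s),Z^*(s,t),u^*(s))$.

\subsection{Variational equation}

For $z=(X,Y)\in\mathbb H:=L^2_{\mathbb F}\times L^2_{\mathbb F}$, let
$\Phi(z,v)\in\mathbb H$ consist of the right sides of the forward equation
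and of \eqref{cond}. The system reads $z=\Phi(z,v)$. Let $j(z,v)$ be the
expression \eqref{cost}, with $D_tY(s)$ in place of $Z(s,t)$ and the right
side of the forward equation at $T$ in place of $X(T)$.

Both $\Phi$ and $j$ are built from continuous affine maps and the maps of
Lemma \ref{sub}, so both are regular. Write the slopes of $\Phi$ as
$(\delta z,\hat v)\mapsto A\,\delta z+A_1\hat v$.

\begin{lemma}\label{fix}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$. The operators $I-A$ are invertible
on $\mathbb H$. For each $v\in\U$ the equation $z=\Phi(z,v)$ has a unique
solution $S(v)$. The maps $S$, $G$ and $J$ are regular, and
$S'(v)=(I-A)^{-1}A_1$, where $(A,A_1)=\Phi'(S(v),v)$.
\end{lemma}

\begin{proof}
Let $(\bar X,\bar Y)=A(X,Y)$. The kernels of $A$ are averages of the bounded
derivatives of $b,\sigma,g$. So for $\beta>0$, It\^o's isometry and the
Cauchy--Schwarz inequality give
\begin{align*}
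E|\bar X(t)|^2&\le C\int_0^tE|X(s)|^2ds,\\
e^{\beta t}E|\bar Y(t)|^2&\le\frac C\beta\int_t^Te^{\beta s}
E\big(|X(s)|^2+|Y(s)|^2+|D_tY(s)|^2\big)ds.
\end{align*}
Use the equivalent norm
$\|z\|_\beta^2=E\int_0^T(e^{-\beta t}|X(t)|^2+e^{\beta(t-2T)}|Y(t)|^2)dt$.
By Fubini's theorem, \eqref{ito} and $e^{\beta(s-2T)}\le e^{-\beta s}$, we get
$\|Az\|_\beta^2\le(C/\beta)\|z\|_\beta^2$. Fix $\beta$ so that
$\|A\|_\beta\le1/2$ for all slopes.

Then $\Phi(\cdot,v)$ is a contraction. Its fixed point is continuous in $v$,
because
$\|S(v')-S(v)\|_\beta\le2\|\Phi(S(v),v')-\Phi(S(v),v)\|_\beta$. Subtracting
the two fixed point equations gives
\[
S(v')-S(v)=\sum_{i\ge0}A^iA_1(v'-v),
\]
with slopes taken between $(S(v),v)$ and $(S(v'),v')$. The series
$\sum A^iA_1w$ has terms continuous in $(v,v',w)$ and converges locally
uniformly. Hence $S$ is regular, and so are $G$ and $J=j(S(\cdot),\cdot)$.
\end{proof}

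For $\hat v=(\hat\psi,\hat u)$, the pair
$\delta z=(\delta X,\delta Y)=S'(v^*)\hat v$ therefore solves
$\delta z=A\,\delta z+A_1\hat v$. This is the variational equation of
\cite{WX}. With $\delta Z(s,t)=D_t\delta Y(s)$ and all kernels taken at
$(t,s)$, it reads
\begin{equation}\label{var}
\left\{\begin{aligned}
\delta X(t)&=\int_0^t[b_x\delta X(s)+b_u\hat u(s)]ds
+\int_0^t[\sigma_x\delta X(s)+\sigma_u\hat u(s)]dB_s,\\
\delta Y(t)&=E_t\Big[\hat\psi(t)+\int_t^T[g_x\delta X(s)+g_y\delta Y(s)
+g_\zeta\delta Z(s,t)+g_u\hat u(s)]ds\Big].
\end{aligned}\right.
\end{equation}
By the chain rule, $G'(v^*)\hat v=E\delta Y$ and
\begin{equation}\label{dJ}
\begin{aligned}
J'(v^*)\hat v=E\Big[&\int_0^T\ip{q_x(\psi^*)}{\hat\psi}dt
+\ip{h_x(X^*(T))}{\delta X(T)}+\int_0^T\ip{k_y(Y^*)}{\delta Y}dt\\
&+\int_0^T\!\!\int_0^t\big(\ip{l_{1x}}{\delta X(s)}+\ip{l_{1u}}{\hat u(s)}\big)dsdt\\
&+\int_0^T\!\!\int_t^T\big(\ip{l_{2x}}{\delta X(s)}+\ip{l_{2y}}{\delta Y(s)}
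+\ip{l_{2\zeta}}{\delta Z(s,t)}+\ip{l_{2u}}{\hat u(s)}\big)dsdt\Big].
\end{aligned}
\end{equation}

\subsection{Variational inequality}

The next lemma is needed only when $\bar K\ne\R^N$. We include its standard
proof.

\begin{lemma}[Ekeland \cite{E}]\label{eke}
Let $F\ge0$ be continuous on a complete metric space, let $v_0$ be a point,
and let $\e>0$. There is a point $\bar v$ with
$\e\,d(\bar v,v_0)\le F(v_0)$ that minimizes $F+\e\,d(\cdot,\bar v)$.
\end{lemma}

\begin{proof}
The sets $M(v)=\{w:F(w)+\e\,d(w,v)\le F(v)\}$ are closed, and $w\in M(v)$
implies $M(w)\subset M(v)$. Choose $v_{i+1}\in M(v_i)$ with
$F(v_{i+1})\le\inf_{M(v_i)}F+2^{-i}$. Then $M(v_{i+1})$ lies within
$2^{-i}/\e$ of $v_{i+1}$. So these nested sets meet in one point $\bar v$,
and $M(\bar v)=\{\bar v\}$.
\end{proof}

Call $(\mu,\lambda)\in L^2(0,T)\times(-\infty,0]$ a \emph{multiplier} if
\begin{equation}\label{vi}
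\int_0^T\ip{\mu(t)}{E\delta Y(t)}dt+\lambda J'(v^*)\hat v\ge0
\qquad\text{for all }\hat v=v-v^*,\ v\in\U.
\end{equation}
For $0<\e<1$ put
\[
R_\e(v)=\big(G(v),\ \min\{0,J(v)-J(v^*)-\e^2\}\big)\in L^2(0,T)\times\R .
\]
Since $v^*$ is optimal, $R_\e$ has no zero in $\U$.

\begin{theorem}\label{th1}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$, and let $v^*$ be optimal for
\eqref{prob}.

{\rm(a)} If $\bar K=\R^N$, then $(\mu,-1)$ is a multiplier, where
\begin{equation}\label{mu}
\mu(t)=E\Big[q_x(\psi^*(t))+k_y(Y^*(t))
+\int_0^t\big(l_{2y}(s,t)-g_y(s,t)^\top q_x(\psi^*(s))\big)ds\Big].
\end{equation}

{\rm(b)} For arbitrary convex $K,\bar K$ there are $v_\e\in\U$ with
$\|v_\e-v^*\|\le\e$ such that the unit vectors
$(\mu_\e,\lambda_\e)=R_\e(v_\e)/\|R_\e(v_\e)\|$ converge weakly, along some
sequence $\e\to0$, to a multiplier (possibly zero). If $K,\bar K$ are closed,
then also
\begin{equation}\label{approx}
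\ip{\mu_\e}{G'(v_\e)(v-v_\e)}+\lambda_\e J'(v_\e)(v-v_\e)\ge-\e\|v-v_\e\|,
\qquad v\in\U.
\end{equation}
\end{theorem}

\begin{proof}
(a) For $0<\theta\le1$ let $(\psi,u)=v^*+\theta\hat v$ have state $(X,Y)$.
Put $c=\rho-EY$ and
\[
\tilde\psi(t)=\psi(t)+c(t)
-\int_t^T\Big[g(t,s,X(s),y,D_tY(s),u(s))\Big]_{y=Y(s)}^{y=Y(s)+c(s)}ds .
\]
Since $D_tc(s)=0$, equation \eqref{cond} shows that
$\tilde v_\theta=(\tilde\psi,u)\in\U$ has state $(X,Y+c)$. So
$\tilde v_\theta$ is feasible and $J(\tilde v_\theta)\le J(v^*)$.

As $\theta\downarrow0$ we have $c/\theta\to-E\delta Y$. Lemma \ref{sub},
applied to $g$, then gives
\[
\frac{\tilde v_\theta-v^*}{\theta}\to\hat v-\Lambda E\delta Y,\qquad
\text{where }(\Lambda\varphi)(t)
=\Big(\varphi(t)-\int_t^Tg_y(t,s)\varphi(s)ds,\ 0\Big).
\]
Hence $J'(v^*)\hat v\le J'(v^*)\Lambda E\delta Y$. For $\varphi\in L^2(0,T)$,
the solution of \eqref{var} in the direction $\Lambda\varphi$ is
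$(0,\varphi)$. So \eqref{dJ} and Fubini's theorem give
$J'(v^*)\Lambda\varphi=\ip{\mu}{\varphi}$, with $\mu$ as in \eqref{mu}. This
proves \eqref{vi}.

(b) Suppose first that $K,\bar K$ are closed, so that $\U$ is complete. Since
$\|R_\e(v^*)\|=\e^2$, Lemma \ref{eke} gives a $v_\e$ within $\e$ of $v^*$
that minimizes $\|R_\e(v)\|+\e\|v-v_\e\|$. The function
$(y,r)\mapsto\|(y,\min\{0,r\})\|$ is differentiable wherever it is positive,
and its gradient is the unit vector along $(y,\min\{0,r\})$. Differentiating
along the segment from $v_\e$ to $v$ therefore gives \eqref{approx}.

Choose a sequence $\e\to0$ along which $(\mu_\e,\lambda_\e)$ has a weak limit
$(\mu,\lambda)$. Then $\lambda\le0$. By Lemma \ref{fix},
$(G,J)'(v_\e)(v-v_\e)\to(G,J)'(v^*)(v-v^*)$ in norm. So \eqref{approx} passes
to the limit and gives \eqref{vi}.

If the sets are not closed, take a constant control $v^\circ$ in the relative
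interior of $\bar K\times K$. Run the same argument on the convex hull of
$v^*$ and $\{\e v^\circ+(1-\e)w:w\in\overline{\U},\ \|w\|\le1/\e\}$. This
hull lies in $\U$ and is weakly compact, hence complete. Given $v\in\U$, use
the test point $\e v^\circ+(1-\e)v$, which tends to $v$.
\end{proof}

\begin{remark}\label{rem1}
The inequality of \cite[Theorem 8]{WX} is \eqref{vi} with
$h_0(t)+\bar h_0$ in place of $\mu(t)$, and with separate weights
$\bar h_1,h_1,\dots,h_4$ on the five terms of \eqref{dJ}. That theorem follows
by taking all five weights equal to $\lambda$, any $\bar h_0\ne0$, and
$h_0=\mu-\bar h_0$.

This also shows that its condition
$|\bar h_0|+|h_0(\cdot)|+|\bar h_1|+|h_1|+\dots+|h_4|\ne0$ is empty. The
substance of the argument in \cite{WX} is that the multiplier is a limit of
approximate multipliers of norm one, and part (b) proves this. The limit is
only a weak one, because $L^2(0,T)$ is infinite-dimensional.
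\end{remark}

\subsection{Maximum principle}

Fix $(\mu,\lambda)\in L^2(0,T)\times\R$ and let $\pi(t)=D_th_x(X^*(T))$. For
unknown processes $m,n,p$ put
\[
\gamma_i(s,t)=g_i(s,t)^\top p(s)+\lambda l_{2i}(s,t),
\qquad s<t,\quad i=x,y,\zeta,u,
\]
and, for $i=x,u$,
\begin{align*}
H_i(t)={}&\lambda\big[b_i(T,t)^\top h_x(X^*(T))+\sigma_i(T,t)^\top\pi(t)\big]
+\int_0^t\gamma_i(s,t)ds\\
&+\int_t^T\big[b_i(s,t)^\top m(s)+\sigma_i(s,t)^\top n(s,t)
+\lambda l_{1i}(s,t)\big]ds .
\end{align*}
Here $\top$ denotes the adjoint of a linear map between Euclidean spaces. The
adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
m(t)&=H_x(t)-\int_t^Tn(t,s)dB_s,\\
p(t)&=\mu(t)+\lambda k_y(Y^*(t))+\int_0^t\gamma_y(s,t)ds
+\int_0^tE_s\gamma_\zeta(s,t)dB_s .
\end{aligned}\right.
\end{equation}
The first line is understood in the sense of M-solutions. By Section 2.2 it
says that $m(t)=E_tH_x(t)$, with $n(s,t)=D_tm(s)$ for $t<s$.

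\begin{theorem}\label{th2}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$. Let $v^*$ be optimal and let
$(\mu,\lambda)$ be a multiplier, for instance one given by
Theorem \ref{th1}. Then \eqref{adj} has a unique solution with
$(m,p)\in\mathbb H$, and a.e., a.s.,
\begin{equation}\label{mp}
\ip{p(t)+\lambda q_x(\psi^*(t))}{\bar w-\psi^*(t)}
+\ip{E_tH_u(t)}{w-u^*(t)}\ge0
\quad\text{for all }(\bar w,w)\in\bar K\times K .
\end{equation}
\end{theorem}

\begin{proof}
Let $L(z,v)=\ip{\mu}{EY}+\lambda j(z,v)$, and take $L'$, $A$, $A_1$ at
$(S(v^*),v^*)$. Let $\xi=(m,p)\in\mathbb H$ be arbitrary, put
$n(s,t)=D_tm(s)$, and call the right side of the second line of \eqref{adj}
$P(t)$. This process is adapted. For all $\delta z\in\mathbb H$ and all
$\hat v$,
\begin{equation}\label{tr}
\begin{aligned}
&L'(\delta z,\hat v)+\ip{\xi}{A\,\delta z+A_1\hat v}\\
&\qquad=E\int_0^T\big[\ip{E_tH_x}{\delta X}+\ip{P}{\delta Y}
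+\ip{p+\lambda q_x(\psi^*)}{\hat\psi}+\ip{E_tH_u}{\hat u}\big]dt .
\end{aligned}
\end{equation}
To check this, insert the right sides of \eqref{var} and \eqref{dJ}, reading
$\delta X(T)$ as the first right side of \eqref{var} at $t=T$. The
conditional expectation in \eqref{var} drops out against the adapted process
$p$. By \eqref{ito}, pairing a stochastic integral with $m(t)$ or with
$h_x(X^*(T))$ amounts to pairing its integrand with $n(t,s)$ or with $\pi(s)$.
Now exchange the order of integration. The terms containing $\delta Z$
become, again by \eqref{ito},
\[
E\int_0^T\!\!\int_0^t\ip{\gamma_\zeta(s,t)}{D_s\delta Y(t)}dsdt
=E\int_0^T\Big\langle\int_0^tE_s\gamma_\zeta(s,t)dB_s,\delta Y(t)\Big\rangle dt.
\]
Collecting terms gives \eqref{tr}, since $\delta X$ and $\hat u$ are adapted.

Taking $\hat v=0$ in \eqref{tr} shows that \eqref{adj} is the equation
$\xi=\nabla_zL+A^*\xi$ in $\mathbb H$. It has a unique solution because $I-A$
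is invertible. Take this $\xi$, and let $\delta z$ solve \eqref{var}. Then
$\ip{\xi}{\delta z}$ cancels from both sides of \eqref{tr}, and
$L'(\delta z,\hat v)$ is the left side of \eqref{vi}. Thus
\begin{equation}\label{int}
E\int_0^T\big[\ip{p+\lambda q_x(\psi^*)}{\psi-\psi^*}
+\ip{E_tH_u}{u-u^*}\big]dt\ge0,\qquad(\psi,u)\in\U.
\end{equation}

Given $w\in K$, take $\psi=\psi^*$. Take $u=w$ on the progressive set where
$\ip{E_tH_u}{w-u^*}<0$, and $u=u^*$ elsewhere. By \eqref{int} that set is
null. The same argument applies to $\psi$ and $\bar w\in\bar K$. Letting
$\bar w,w$ run through countable dense subsets gives \eqref{mp}.
\end{proof}

\begin{remark}\label{rem2}
For $l_1=l_2=0$, equation \eqref{adj} is the adjoint equation of
\cite[Theorem 9]{WX}. In general it is that of \cite[Theorem 10]{WX}, with
the limits of integration and the $l_{2\zeta}$ term corrected. By Fubini's
theorem, \eqref{int} is the inequality of those theorems integrated over
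$[0,T]\times\Omega$, which is what the duality computation in \cite{WX}
reaches. Its pointwise equivalent is \eqref{mp}. The printed pointwise
statements do not require nonzero multipliers, so they hold with zero ones.
For a nonzero multiplier they can fail (Example \ref{ex3}).
\end{remark}

\section{Examples}

Put $\eta_t=B_t-B_{t\wedge1/2}$. The first example shows that the
restriction on $\bar K$ in Theorem \ref{th1}(a) cannot simply be dropped,
even if five separate weights are allowed. The mechanism is classical: the
multiplier of a constraint imposed at all times may have to be a measure.

\begin{example}\label{ex1}
Let $N=d=T=1$, $K=\R$, $\bar K=[0,1]$, $f=\sigma=0$, $b=g=u$, $\rho(t)=t/2$,
and
\[
q(\psi)=-\psi,\quad h(x)=x,\quad k(y)=-y^2,\quad l_1=(2+s)u,\quad
l_2=2tu+\frac{y^2}{\max\{s,1/2\}} .
\]
Then $(\mathbf A_1)$--$(\mathbf A_4)$ hold. A feasible control has
$0\le E\psi(t)=t/2-E\int_t^1u\,ds$, so $E\int_0^1u\,ds\le0$. It also
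satisfies $E[Y(s)^2]\ge s^2/4$ and
\[
J=-\frac14+3E\int_0^1u\,ds-\int_0^{1/2}(1-2s)E[Y(s)^2]ds .
\]
Hence $u^*=0$, $\psi^*(t)=Y^*(t)=\frac t2(1+\sin\eta_t)$ is optimal.

Suppose that \eqref{vi} holds with an integrable function $\mu$ and separate
weights $\bar h_1\in\R$, $h_1,\dots,h_4\le0$, as in Remark \ref{rem1}. For
bounded adapted $(\hat\psi,\hat u)$, small multiples of
$\pm(\hat\psi\mathbf 1_{\{1/i\le\psi^*\le1-1/i\}},\hat u)$ lie in $\U-v^*$.
Since $0<\psi^*<1$ a.e., a.s., letting $i\to\infty$ gives equality in
\eqref{vi} for every such pair.

First take $\hat u$ deterministic and $\hat\psi(t)=-\int_t^1\hat u\,ds$, so
that $\delta Y=0$. We obtain
\[
\bar h_1s+h_1+h_3(2+s)(1-s)+h_4s^2=0,\qquad0\le s\le1 .
\]
Setting $s=0$ gives $h_1=h_3=0$, and then $\bar h_1=h_4=0$. Next take
$\hat u=0$ and vary $\hat\psi$, to get $\mu(t)=2h_2Y^*(t)$. As $Y^*(t)$ is
not deterministic for $t>1/2$, we have $h_2=0$ and $\mu=0$. So $\mu$ and all
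five weights vanish.
\end{example}

There $E\psi^*$ reaches the boundary of $\bar K$ at the single time $t=0$.
The next example shows that Theorem \ref{th1}(b) can give a nonzero
multiplier when $E\psi^*$ stays away from the boundary, even if $\psi^*$ does
not. As in enhanced Fritz John conditions \cite{BO,LLZZ}, it uses the fact
that $\mu_\e$ points along the violation of the constraint.

\begin{example}\label{ex2}
Let $K$ be closed, $\bar K$ compact and $g$ independent of $\zeta$. Suppose
that, for some $r>0$ and a.e.\ $t$, the set $\bar K$ contains the ball of
radius $2r$ about $E\psi^*(t)$. Then the multiplier of
Theorem \ref{th1}(b) has $\lambda<0$.

To see this, write $v_\e=(\psi_\e,u_\e)$ and $G=G(v_\e)$. By \eqref{cond},
$E\psi_\e(t)-G(t)=\rho(t)-E\int_t^Tg\,ds$, with $g$ evaluated along $v_\e$.
Since $g$ is Lipschitz and free of $\zeta$, this tends to $E\psi^*(t)$
uniformly in $t$. So for small $\e$ the function $y=E\psi_\e-G-rG/|G|$ takes
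values in $\bar K$, where $0/0=0$. For $\beta>0$ put
\[
\hat\psi(t)=e^{-\beta t}\frac{|G(t)|}{|G(t)|+r}\,\big(y(t)-\psi_\e(t)\big).
\]
Then $v=v_\e+(\hat\psi,0)\in\U$, $E\hat\psi=-e^{-\beta t}G$ and
$|\hat\psi|\le Ce^{-\beta t}|G|$. Let
$\kappa^2=\int_0^Te^{-\beta s}|G(s)|^2ds$. Gronwall's inequality, applied to
$E|\delta Y|$ in the variational equation at $v_\e$, gives
\[
|E\delta Y(t)+e^{-\beta t}G(t)|\le C\int_t^Te^{-\beta s}|G(s)|ds
\le C\beta^{-1/2}e^{-\beta t/2}\kappa ,
\]
with $C$ independent of $\beta$ and $\e$. For a fixed large $\beta$ it
follows that
$\ip{G}{E\delta Y}\le-\kappa^2/2\le-e^{-\beta T}\|G\|^2/2$.

Now $\mu_\e$ is a positive multiple of $G$, $\|v-v_\e\|\le C\|G\|$, and
$J'(v_\e)$ stays bounded by regularity. So \eqref{approx} gives
$\|\mu_\e\|\le C(|\lambda_\e|+\e)$, which is trivial if $G=0$. Since
$(\mu_\e,\lambda_\e)$ has norm one, $\lambda\ne0$.
\end{example}

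The last example concerns the conditional expectation in \eqref{mp}.

\begin{example}\label{ex3}
Let $N=d=T=1$, $K=\bar K=\R$, $f(t)=\eta_t$, $b=(\frac12-s)^+u$ and
$h(x)=\cos x$, with all other data zero. By independence,
$J=e^{-1/4}E\cos\big(\int_0^{1/2}(\frac12-s)u(s)ds\big)$, so $v^*=0$ is
optimal. Theorem \ref{th1}(a) gives the multiplier $(0,-1)$. Then $m=n=p=0$
and $H_u(t)=(\frac12-t)^+\sin\eta_1$. Thus $E_tH_u(t)=0$, in agreement with
\eqref{mp}. The pointwise inequality printed in \cite{WX} would require
$H_u(t)u(t)\ge0$ for every control $u$, which fails for $u\equiv1$.
\end{example}

\end{document}
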